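# A short convergence proof for stage-aggregation in continuous time, with a correction for the upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn's stage-aggregation scheme applies to convex stochastic programs in continuous time with bounded decisions, penalized random constraints and Markov martingale data. It encloses the optimal value between the values of two problems, one with anticipated and one with delayed information. His main theorem asserts that both bounds tend to the optimal value as the time grid is refined. This note gives a short Hilbert space proof of the bounding property and of the convergence of the lower bounds, under the original hypotheses. The assertion about the upper bounds is false under these hypotheses, as a scalar example shows. We determine the limit of the upper bounds and characterize when it equals the optimal value. Equality holds if the data process is driven by a Lévy process, and also if the dynamics are in state-space form and satisfy a Slater condition.

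**Key words.** Stochastic optimization, stage-aggregation, bounds, delayed information, convergence of filtrations

## 1 Introduction

This note concerns stochastic programs in which decisions are taken and data are observed continuously. Kuhn [5] approximates such a program by two problems in which the data are observed only on a time grid. In one of them each observation arrives early, which yields a lower bound on the minimum. In the other the decision maker must wait for the next grid point, which yields an upper bound. The main result, Theorem 7.7 of [5], states that both bounds converge to the minimum under refinement. Our references to [5] concern the manuscript dated October 30, 2008.

The bounds go back to discrete-time work of Wright [11] and Kuhn [4]. The convergence proof in [5] uses a min-max reformulation, weak* topologies on primal and dual policy spaces, conjugate integral functionals, predictable modifications, and two nested applications of an epi-convergence theorem. We know of no other proof. In related settings, Carpentier, Chancelier and De Lara [1] and Leclère [6] obtain convergence of stochastic programs from strong convergence of conditional expectations in the sense of Kudō [3]. The corresponding notion for filtrations is studied by Coquet, Mémin and Słomiński [2]. We borrow this viewpoint, together with the familiar weak limit argument behind Mosco convergence [7], but use no theorem from these papers.

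The simplification comes from one observation. The orthogonal projections onto the anticipating policies and onto the delayed policies both converge strongly to the projection onto the adapted policies. A single weak limit in $L^2$ then handles both information structures at once, and none of the machinery listed above is needed.

The theorem cannot be proved exactly as stated, because **its upper bound half is false** (Examples 5.5 and 5.6). We prove the following.

- Under the hypotheses of [5], both bounds are valid and the lower bounds converge to the minimum.
- Under the same hypotheses, the upper bounds converge to the minimum if and only if some optimal policy is a limit of feasible delayed policies.
- This criterion is met under either of two additional conditions, (L) and (S). Condition (L) concerns only the data process and holds in every example of [5]. Condition (S) concerns only the constraints.

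Sections 2 and 3 fix the notation and the problem. Section 4 derives the bounds, following the ideas of [4, 5] but without dual variables. Section 5 contains the convergence theorem and the counterexamples. Appendix A treats condition (S).

## 2 Preliminaries

Let $(\Omega,\mathcal A,P)$ be a complete probability space and $\mathbb T:=[0,T]$. Every sub-σ-field is augmented by the null sets. Processes are jointly measurable and are identified if they agree $dt\otimes P$-almost everywhere. We write $\mathcal H$ for the Hilbert space of square-integrable $\mathbb R^n$-valued processes, and $\|\cdot\|$ for the $L^2$-norm of a process or of a random variable.

A process $x$ is *adapted* (non-anticipative) with respect to a filtration $\mathbb G=\{\mathcal G_t\}$ if $x_t$ is $\mathcal G_t$-measurable for almost every $t$. For integrable $x$ we always take a jointly measurable version of $\mathrm E(x_t|\mathcal G_t)$. On $\mathcal H$ this operation is the orthogonal projection onto the $\mathbb G$-adapted processes.

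A process $\zeta$ is *$\mathbb G$-Markov* if, for every $s$, the variable $\zeta_s$ is $\mathcal G_s$-measurable and $P(B|\mathcal G_s)=P(B|\zeta_s)$ for all $B\in\sigma(\zeta_r:r\ge s)$.

Apart from basic probability theory, we use three textbook facts.

(F1) Bounded sequences in a Hilbert space have weakly convergent subsequences. Closed convex sets are weakly closed, so a continuous convex function on such a set is weakly lower semicontinuous.

(F2) Finite convex functions on $\mathbb R^n$ and finite convex-concave functions on $\mathbb R^n\times\mathbb R^k$ are continuous [9, Theorems 10.1 and 35.1].

(F3) Jensen's inequality: if $g$ is continuous and convex in its second argument, $a$ is $\mathcal G$-measurable, and $b$ and $g(a,b)$ are integrable, then $g(a,\mathrm E(b|\mathcal G))\le \mathrm E(g(a,b)|\mathcal G)$.

## 3 Problem formulation

The data process $\zeta=(\eta,\xi)$ takes values in $\mathbb R^k\times\mathbb R^l$ and generates the filtration $\mathbb F=\{\mathcal F_t\}$. Let $K$ be the set of all $x\in\mathcal H$, adapted or not, that satisfy

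$$x_t\in\Gamma(t),\qquad (Wx)_t:=W_1(t)x_t+\int_0^tW_2(s)x_s\,ds=h(t)\qquad\text{a.e.}\tag{3.1}$$

Let $X_{\rm c}(\mathbb G)$ consist of the $\mathbb G$-adapted elements of $K$. Given a cost rate $c$, an $\mathbb R^m$-valued constraint function $f$ and a penalty vector $\pi\in\mathbb R^m_+$, put

$$C(x,\eta):=\mathrm E\int_0^Tc(x_t,\eta_t,t)\,dt,\qquad D(x,\xi):=\mathrm E\int_0^T\pi\cdot[f(x_t,\xi_t,t)]^+\,dt.$$

The problem approximated in [5, Theorem 7.7] is

$$V:=\inf_{x\in X_{\rm c}(\mathbb F)}\Phi(x),\qquad \Phi(x):=C(x,\eta)+D(x,\xi).\tag{$\mathcal P$}$$

The hypotheses of [5] are in force throughout.

(C1) The functions $c$ and $f$ are Borel. The cost $c$ is convex in $x$ and concave in $\eta$. Moreover, $f(x,\xi,t)=f_1(x,t)+f_2(\xi,t)$, where the components of $f_1(\cdot,t)$ and $f_2(\cdot,t)$ are convex.

(C2) We have $|c|\le\psi_x(|x|)\psi_\eta(|\eta|)$ and $|f|\le\psi_x(|x|)\psi_\xi(|\xi|)$ for some convex nondecreasing $\psi_x,\psi_\eta,\psi_\xi:\mathbb R_+\to\mathbb R_+$.

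(C3) The process $\zeta$ is an $\mathbb F$-Markov martingale whose paths are right-continuous with left limits. Both $\sup_t\psi_\eta(|\eta_t|)$ and $\sup_t\psi_\xi(|\xi_t|)$ are integrable.

(C4) The maps $\Gamma,W_1,W_2,h$ are Borel and bounded. Each $\Gamma(t)$ is nonempty, closed and convex.

(C5) Some $x\in X_{\rm c}(\mathbb F)$ satisfies $f(x_t,\xi_t,t)\le0$ a.e.

Fix $R$ such that every $\Gamma(t)$ lies in the ball of radius $R$, and let $\mathcal H_R:=\{x\in\mathcal H:|x_t|\le R\text{ a.e.}\}$. As $W$ is a bounded linear operator, $K$ is a closed convex subset of $\mathcal H_R$. Conditioning on a fixed σ-field $\mathcal G$ preserves membership in $\Gamma(t)$, and it commutes with $W$ by Fubini's theorem. Hence

$$x\in K\quad\Longrightarrow\quad \mathrm E(x|\mathcal G)\in K.\tag{3.2}$$

By (C5) and (3.2), $K$ contains a deterministic process. Thus no set $X_{\rm c}(\mathbb G)$ is empty.

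## 4 Stage-aggregation

Let $\mathbb T_1\subset\mathbb T_2\subset\cdots$ be closed subsets of $\mathbb T$, finite or not, that contain $0$ and $T$. Define

$$\downarrow_J(t):=\max\{s\in\mathbb T_J:s\le t\},\qquad\uparrow_J(t):=\min\{s\in\mathbb T_J:s\ge t\},$$

and assume that $\delta_J:=\sup_t(\uparrow_J(t)-\downarrow_J(t))\to0$. These are the sequences of aggregation operators of [5, § 7], with $\mathbb T_J$ as their fixed point sets.

The symbol $\updownarrow$ stands for either arrow. The aggregated data $\zeta_J^\updownarrow=(\eta_J^\updownarrow,\xi_J^\updownarrow)$ and their filtrations $\mathbb F_J^\updownarrow$ are given by

$$\zeta^\updownarrow_{J,t}:=\zeta_{\updownarrow_J(t)},\qquad\mathcal F^\updownarrow_{J,t}:=\sigma(\zeta_r:r\in\mathbb T_J,\ r\le\,\updownarrow_J(t)).$$

The martingale property will enter only through

$$\mathrm E(\zeta_t|\mathcal F^\downarrow_{J,t})=\zeta^\downarrow_{J,t},\qquad \mathrm E(\zeta^\uparrow_{J,t}|\mathcal F_t)=\zeta_t.\tag{4.1}$$

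The aggregated problems have the values

$$\overline V_J:=\inf_{x\in X_{\rm c}(\mathbb F_J^\downarrow)}\big\{C(x,\eta_J^\downarrow)+D(x,\xi_J^\uparrow)\big\},\qquad \underline V_J:=\inf_{x\in X_{\rm c}(\mathbb F_J^\uparrow)}\big\{C(x,\eta_J^\uparrow)+D_J(x)\big\},$$

where

$$D_J(x):=\mathrm E\int_0^T\pi\cdot\big[\mathrm E\big(f(x_t,\xi^\downarrow_{J,t},t)\,\big|\,\mathcal F^\downarrow_{J,t}\big)\big]^+dt.$$

In [5] they are written $\inf\mathcal P(\mathbb F_J^\downarrow,\mathbb F_J^\uparrow;\eta_J^\downarrow,\xi_J^\uparrow)$ and $\inf\mathcal P(\mathbb F_J^\uparrow,\mathbb F_J^\downarrow;\eta_J^\uparrow,\xi_J^\downarrow)$, respectively. The first of these formally conditions $f$ on $\mathcal F^\uparrow_{J,t}$. This has no effect, since both random arguments of $f$ are already $\mathcal F^\uparrow_{J,t}$-measurable.

Let $\Pi$ and $\Pi_J^\updownarrow$ be the orthogonal projections of $\mathcal H$ onto the $\mathbb F$-adapted and the $\mathbb F_J^\updownarrow$-adapted processes. Let $Q_J$ denote conditional expectation given $\sigma(\zeta_r:r\in\mathbb T_J)$.

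**Lemma 4.1.** *Let $\zeta$ be $\mathbb G$-Markov, $s\in\mathbb T_J$ and $Z\in L^2(\mathcal G_s)$. Then $Q_JZ=\mathrm E(Z|\mathcal B)$, where $\mathcal B:=\sigma(\zeta_r:r\in\mathbb T_J,\ r\le s)$.*

*Proof.* Put $Y:=Z-\mathrm E(Z|\mathcal B)$. For $A\in\mathcal B$ and $B\in\sigma(\zeta_r:r\in\mathbb T_J,\ r\ge s)$, the Markov property gives

$$\mathrm E(Y1_A1_B)=\mathrm E\big(Y1_AP(B|\zeta_s)\big)=0.$$

The sets $A\cap B$ are closed under intersection and generate $\sigma(\zeta_r:r\in\mathbb T_J)$. Thus $Q_JY=0$. □

**Theorem 4.2.** *Under (C1)–(C5) we have $\underline V_J\le V\le\overline V_J$ for every $J$.*

*Proof.* Each inequality below is an instance of (F3), combined with (4.1) where the data are concerned.

Any $x\in X_{\rm c}(\mathbb F_J^\downarrow)$ lies in $X_{\rm c}(\mathbb F)$ and satisfies $C(x,\eta)\le C(x,\eta_J^\downarrow)$ and $D(x,\xi)\le D(x,\xi_J^\uparrow)$. Hence $V\le\overline V_J$.

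Now let $x\in X_{\rm c}(\mathbb F)$ and $x':=Q_Jx$. By (3.2) and Lemma 4.1, $x'\in X_{\rm c}(\mathbb F_J^\uparrow)$. Convexity in $x$ and concavity in $\eta$ give

$$C(x',\eta_J^\uparrow)\le C(x,\eta_J^\uparrow)\le C(x,\eta).$$

Furthermore, $f_1(x'_t,t)\le Q_Jf_1(x_t,t)$ and $f_2(\xi^\downarrow_{J,t},t)\le\mathrm E(f_2(\xi_t,t)|\mathcal F^\downarrow_{J,t})$. Adding these and conditioning yields

$$\mathrm E\big(f(x'_t,\xi^\downarrow_{J,t},t)\,\big|\,\mathcal F^\downarrow_{J,t}\big)\le\mathrm E\big([f(x_t,\xi_t,t)]^+\,\big|\,\mathcal F^\downarrow_{J,t}\big).$$

The right side is nonnegative, so $D_J(x')\le D(x,\xi)$. Hence $\underline V_J\le\Phi(x)$. □

## 5 Convergence

The first lemma deals with the information and the second with the data.

**Lemma 5.1.** *As $J\to\infty$,*

*(i) $Q_JZ\to Z$ in $L^2$ for every $Z\in L^2(\mathcal F_T)$;*

*(ii) $\Pi_J^\updownarrow x\to\Pi x$ in $\mathcal H$ for every $x\in\mathcal H$.*

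*Proof.* The σ-fields $\sigma(\zeta_r:r\in\mathbb T_J)$ increase. Together they generate $\mathcal F_T$, because $\zeta_{\uparrow_J(t)}\to\zeta_t$. So (i) is the martingale convergence theorem.

For (ii), take $Z\in L^2(\mathcal A)$ and put $Z_t:=\mathrm E(Z|\mathcal F_t)$. For $s\le t$ we have $\|Z_t-Z_s\|^2=\|Z_t\|^2-\|Z_s\|^2$. A monotone function has at most countably many jumps, so $t\mapsto Z_t$ is $L^2$-continuous outside a countable set. By Lemma 4.1, $\mathrm E(Z|\mathcal F^\updownarrow_{J,t})=Q_JZ_{\updownarrow_J(t)}$. At each point of continuity, therefore,

$$\|\mathrm E(Z|\mathcal F^\updownarrow_{J,t})-Z_t\|\le\|Z_{\updownarrow_J(t)}-Z_t\|+\|Q_JZ_t-Z_t\|\to0.$$

Dominated convergence gives (ii) for $x_t=g(t)Z$ with $g$ bounded. These processes span a dense subspace of $\mathcal H$, and the projections are contractions, so (ii) holds for all $x$. □

**Lemma 5.2.** *On $\mathcal H_R$ the functionals $C(\cdot,\eta)$ and $D(\cdot,\xi)$ are bounded, convex and continuous. They are the uniform limits on $\mathcal H_R$ of $C(\cdot,\eta_J^\updownarrow)$ and $D(\cdot,\xi_J^\updownarrow)$, respectively.*

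*Proof.* By (F2), $c(\cdot,\cdot,t)$ is continuous. All cost integrands in question are dominated by the integrable variable $\psi_x(R)\sup_t\psi_\eta(|\eta_t|)$. This gives boundedness and, by dominated convergence, continuity. Convexity comes from (C1). Finally,

$$\sup_{x\in\mathcal H_R}|C(x,\eta_J^\updownarrow)-C(x,\eta)|\le\mathrm E\int_0^T\max_{|a|\le R}|c(a,\eta^\updownarrow_{J,t},t)-c(a,\eta_t,t)|\,dt.$$

On each path the integrand tends to zero at every continuity point of $\zeta$, that is, for all but countably many $t$. Dominated convergence applies once more. The same argument works for $D$, with $\pi\cdot[f]^+$ in place of $c$. □

The limit of the upper bounds is governed by the set

$$X^\downarrow:=\text{the closure in }\mathcal H\text{ of }\bigcup_JX_{\rm c}(\mathbb F_J^\downarrow).$$

The union is increasing, so $X^\downarrow$ is a closed convex subset of $X_{\rm c}(\mathbb F)$. The inclusion can be strict. Either of the following conditions rules this out.

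(L) There is a Lévy process $w$, independent of $\zeta_0$ and possibly defined on an enlarged sample space, such that $\zeta$ is Markov with respect to the filtration $\mathcal W_t:=\sigma(\zeta_0,w_s:s\le t)$.

(S) The decision splits into a control and a state, $x=(u,v)$, so that $W_1(t)x=A(t)u+v$ once the trivial rows of the equation in (3.1) are deleted. There are a deterministic $x^0\in K$ and $r>0$ such that, for almost every $t$, we have $x^0_t+(0,b)\in\Gamma(t)$ whenever $|b|\le r$.

Condition (L) holds for solutions of Lévy-driven stochastic differential equations with Lipschitz coefficients and a deterministic initial value [8, § V.6]. It thus covers the Brownian models in Examples 3.5, 7.8 and 7.11 of [5]. Condition (S) holds, with $v$ absent, whenever there is no dynamic equation.

**Proposition 5.3.** *If (L) or (S) holds, then $X^\downarrow=X_{\rm c}(\mathbb F)$.*

*Proof.* Fix $x\in X_{\rm c}(\mathbb F)$. It suffices to find a filtration $\mathbb G$ for which $\zeta$ is Markov and, for large $J$, processes $x^J$ such that

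$$x^J\in K,\qquad x^J\to x\text{ in }\mathcal H,\qquad x^J_t\text{ is }\mathcal G_{\downarrow_J(t)}\text{-measurable for a.e. }t.\tag{5.1}$$

Indeed, $Q_Jx^J\in X_{\rm c}(\mathbb F_J^\downarrow)$ by (3.2) and Lemma 4.1. Moreover, $\|Q_Jx^J-x\|\le\|x^J-x\|+\|Q_Jx-x\|\to0$ by Lemma 5.1(i) and dominated convergence.

Under (S), the construction is given in Appendix A. Under (L), we keep the decision rule and delay the noise. Adjoin to the sample space a copy $w'$ of $w$ that is independent of $(\zeta_0,w)$. Then $\zeta$ is Markov for $\mathcal G_t:=\mathcal W_t\vee\sigma(w')$. Put

$$w^J_t:=w'_{\min\{t,\delta_J\}}+w_{[t-\delta_J]^+}.$$

The increments of $w$ are stationary and independent, so $(\zeta_0,w^J)$ has the same law as $(\zeta_0,w)$. Hence $S_J:F(\zeta_0,w)\mapsto F(\zeta_0,w^J)$ is a linear isometry defined on $L^2(\mathcal W_T)$.

We now argue as in the usual proof of the continuity of translations. Since $w^J_t\to w_t$ in probability, we have $S_JZ\to Z$ when $Z$ is a bounded continuous function of $\zeta_0$ and finitely many $w_t$. Such variables are dense, so $S_JZ\to Z$ for all $Z\in L^2(\mathcal W_T)$.

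Write $x_t=F(t,\zeta_0,w)$ with $F$ jointly measurable, and set $x^J_t:=F(t,\zeta_0,w^J)=S_Jx_t$. Equality in law gives $x^J\in K$, and dominated convergence gives $x^J\to x$. For almost every $t$, the variable $x^J_t$ is almost surely a function of $\zeta_0$ and $(w^J_s)_{s\le t}$. It is $\mathcal G_{\downarrow_J(t)}$-measurable because $[t-\delta_J]^+\le\,\downarrow_J(t)$. This proves (5.1). □

**Theorem 5.4.** *Assume (C1)–(C5), and let $J\to\infty$.*

*(i) Problem $\mathcal P$ has an optimal policy, and $\underline V_J\to V$.*

*(ii) We have $\overline V_J\to\min_{x\in X^\downarrow}\Phi(x)$. Hence $\overline V_J\to V$ if and only if $X^\downarrow$ contains an optimal policy of $\mathcal P$.*

*(iii) If in addition (L) or (S) holds, then $\overline V_J\to V$.*

*Proof.* (i) Choose $x^J\in X_{\rm c}(\mathbb F_J^\uparrow)$ whose objective value is within $1/J$ of $\underline V_J$. Jensen's inequality gives $D_J(x^J)\ge D(\Pi_J^\downarrow x^J,\xi_J^\downarrow)$. By Lemma 5.2,

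$$\underline V_J\ge C(x^J,\eta)+D(\Pi_J^\downarrow x^J,\xi)-o(1).\tag{5.2}$$

Pass to a subsequence along which $\underline V_J$ tends to its lower limit and $x^J$ converges weakly to some $x\in K$. For every $y\in\mathcal H$, Lemma 5.1(ii) gives

$$\langle\Pi_J^\updownarrow x^J,y\rangle=\langle x^J,\Pi_J^\updownarrow y\rangle\to\langle x,\Pi y\rangle=\langle\Pi x,y\rangle.$$

Since $\Pi_J^\uparrow x^J=x^J$, the upward arrow shows that $x=\Pi x$, so $x\in X_{\rm c}(\mathbb F)$. The downward arrow then shows that $\Pi_J^\downarrow x^J\to x$ weakly. Both functionals in (5.2) are weakly lower semicontinuous by Lemma 5.2 and (F1). Therefore

$$\liminf_J\underline V_J\ge\Phi(x)\ge V.$$

As $\underline V_J\le V$ by Theorem 4.2, we conclude that $\underline V_J\to V$ and that $x$ is optimal.

(ii) By Lemma 5.2, $\overline V_J$ differs by $o(1)$ from the infimum of $\Phi$ over $X_{\rm c}(\mathbb F_J^\downarrow)$. These sets increase and $\Phi$ is continuous, so the infima tend to the infimum over $X^\downarrow$. The latter is attained by (F1).

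(iii) Combine (ii) with Proposition 5.3. □

Part (i) contains Theorem 7.7(ii) of [5] with unchanged hypotheses. Theorem 7.7(i) of [5] asserts that $\overline V_J\to V$ under (C1)–(C5) alone. The next example refutes this.

**Example 5.5.** Let $T=1$ and let $\mathbb T_J$ be the dyadic grid of mesh $2^{-J}$. Let $\varepsilon$ be a fair random sign, and put

$$\eta_t:=\varepsilon\,1_{\{t\ge1/3\}},\qquad\xi:=0,\qquad f:=0,\qquad c(x,\eta,t):=x\eta,\qquad\Gamma(t):=[-1,1].$$

As dynamic equation take

$$[t-\tfrac13]^+x_t-\int_0^t1_{\{s>1/3\}}\,x_s\,ds=0.$$

Conditions (C1)–(C5) hold, with all growth functions equal to the identity.

The equation says that the locally absolutely continuous function $(t-\frac13)^{-1}\int_{1/3}^tx_s\,ds$ has derivative zero a.e. on $(\frac13,1]$. Equivalently, $x_t=a$ a.e. on $(\frac13,1]$ for a single random variable $a$. In $\mathcal P$ the best choice is $a=-\varepsilon$.

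On the other hand, $\frac13$ is never a grid point, so $\mathcal F^\downarrow_{J,t}$ is trivial on the nonempty interval $(\frac13,\uparrow_J(\frac13))$. Every policy in $X_{\rm c}(\mathbb F_J^\downarrow)$ therefore has a deterministic $a$ and zero expected cost. Thus

$$V=-\tfrac23,\qquad\overline V_J=0\quad\text{for all }J.$$

Neither continuous paths nor a better choice of finite grids removes the difficulty.

**Example 5.6.** Let $T=1$, $\xi:=0$ and $f:=0$. Let $w$ be a standard Brownian motion, and let $e$ be an independent fair choice between the two coordinate unit vectors of $\mathbb R^2$. Then $\eta_t:=w_te$ is a continuous martingale. It is Markov because $\mathcal F_0$ is trivial and, for each $s>0$, the value $\eta_s$ almost surely determines $e$ and $w_s$. This is a familiar way of violating Blumenthal's zero-one law.

Take $x=(a,u)\in\mathbb R\times\mathbb R^2$, the cost $c:=u\cdot\eta$, and the constraints

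$$|u_{1,t}|\le a_t,\qquad|u_{2,t}|\le1-a_t,\qquad ta_t-\int_0^ta_s\,ds=0.$$

Again (C1)–(C5) hold, and $a$ is constant in time. Put $\mu:=\int_0^1\mathrm E|w_t|\,dt>0$. In $\mathcal P$ the value $a\in\{0,1\}$ may be chosen according to $e$, which gives $V=-\mu$.

On any finite grid, a delayed policy has a deterministic $a$. Its expected cost rate is then at least $-\frac12\mathrm E|w_{\downarrow_J(t)}|\ge-\frac12\mathrm E|w_t|$. Hence $\overline V_J\ge-\mu/2$ for every finite grid.

**Remark 5.7.** The gap in [5] lies in Proposition 7.1(ii), which claims that the feasible delayed policies are weak* dense in $X_{\rm c}(\mathbb F)$. Its proof establishes density for the unconstrained policy spaces, but does not ensure that the approximating policies satisfy (3.1). In Example 5.5, all feasible delayed policies are deterministic, and so are their weak* limits.

**Remark 5.8.** Theorems 4.2 and 5.4 extend to the linear Markov processes of [5, Remark 7.9]. There the martingale property is replaced by $\mathrm E(\zeta_t|\mathcal F_s)=H_{t,s}(\zeta_s)$ for $s\le t$. The maps $H_{t,s}$ are affine, invertible and continuous in $(t,s)$, and they act separately on $\eta$ and $\xi$. For $s>t$ one sets $H_{t,s}:=H_{s,t}^{-1}$, and the suprema in (C3) are taken over the corresponding components of all $H_{t,s}(\zeta_s)$.

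Redefine $\zeta^\updownarrow_{J,t}:=H_{t,\updownarrow_J(t)}(\zeta_{\updownarrow_J(t)})$. These processes are $\mathbb F_J^\updownarrow$-adapted, satisfy (4.1), converge to $\zeta$ a.e., and obey the domination used in Lemma 5.2. No other property of the aggregated data was used, so the proofs carry over.

## A Proof of Proposition 5.3 under (S)

We verify (5.1) with $\mathbb G=\mathbb F$. The policy is first delayed in such a way that it violates the dynamic equation by a uniformly small amount. The violation is then removed by mixing with a Slater point, a standard device for intersections of convex sets (compare [10, Theorem 4.32]). Let $M>0$ bound the norms of $W_1$ and $W_2$. We suppress the index $J$ on auxiliary objects.

*Stopping.* Put $z_t:=\mathrm E(x_t|\mathcal F_{\downarrow_J(t)})$ and $\Delta_t:=\int_0^t|z_s-x_s|\,ds$. By Lemma 5.1(ii), $\|z-x\|\le\|\Pi_J^\downarrow x-x\|\to0$. Hence $\alpha_J:=(\mathrm E\Delta_T)^{1/2}+1/J\to0$.

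Let $\tau$ be the first point of $\mathbb T_J$ at which $\Delta\ge\alpha_J$, and let $\tau:=T$ if there is none. This is a stopping time with $\{\tau\le t\}=\{\tau\le\,\downarrow_J(t)\}$. Markov's inequality and the bound $|z-x|\le2R$ give

$$P(\tau<T)\le\alpha_J,\qquad\Delta_\tau\le\alpha_J+2R\delta_J.$$

By (3.2), $\hat x:=\mathrm E(x|\mathcal F_\tau)$ lies in $K$. We have $\hat x_t=x_t$ on $\{t<\tau\}$, while $\hat x_t1_{\{\tau\le t\}}$ is $\mathcal F_{\downarrow_J(t)}$-measurable. Thus $\hat x$ is $\mathbb F$-adapted, and

$$\tilde x_t:=\mathrm E(\hat x_t|\mathcal F_{\downarrow_J(t)})=z_t1_{\{t<\tau\}}+\hat x_t1_{\{\tau\le t\}}\in\Gamma(t).$$

It follows that $\|\tilde x-x\|^2\le\|z-x\|^2+4R^2T\alpha_J\to0$ and that $\int_0^T|\tilde x_t-\hat x_t|\,dt=\Delta_\tau$.

*The residual.* The vector $W_1(t)\hat x_t=h(t)-\int_0^tW_2(s)\hat x_s\,ds$ lies within $MR\delta_J$ of the $\mathcal F_{\downarrow_J(t)}$-measurable vector obtained by ending the integral at $\downarrow_J(t)$. So does its conditional expectation $W_1(t)\tilde x_t$. Consequently,

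$$|(W\tilde x)_t-h(t)|=|(W(\tilde x-\hat x))_t|\le2MR\delta_J+M\Delta_\tau\le\rho_J:=M(\alpha_J+4R\delta_J)\quad\text{a.e.}$$

*Correction.* By (S), the equation $W(0,b)=h-W\tilde x$ is a linear Volterra equation of the second kind for $b$. Picard iteration gives a solution that is adapted to $\{\mathcal F_{\downarrow_J(t)}\}_{t\in\mathbb T}$ and satisfies $|b_t|\le\rho_J\exp(MT)$.

Put $\theta_J:=\rho_J\exp(MT)/r$. This number is positive and tends to zero. Once $\theta_J\le1$, define

$$x^J:=(1-\theta_J)\big(\tilde x+(0,b)\big)+\theta_Jx^0=(1-\theta_J)\tilde x+\theta_J\Big(x^0+\big(0,\tfrac{1-\theta_J}{\theta_J}\,b\big)\Big).$$

The first expression shows that $Wx^J=h$. The second is a convex combination of two points of $\Gamma(t)$, because $|b_t|\le r\theta_J$. Hence $x^J\in K$. Finally, $x^J_t$ is $\mathcal F_{\downarrow_J(t)}$-measurable and $x^J\to x$, which proves (5.1). □
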